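# Welfare-Monotone Price Discrimination: Beyond Concave Revenue and Beyond One Product

Claude

*Autonomous unpublished manuscript*

**Abstract.** When does every improvement in a monopolist's consumer data move welfare in the same direction? Farboodi, Haghpanah, and Shourideh (2025) answer this question for one product with smooth demand and strictly concave revenue. We remove both restrictions on demand. For any compact family of value distributions with finite positive means, and under a mild convention on ties, we give necessary and sufficient conditions for welfare to be monotone under some optimal pricing rule. Unless the types share a monopoly price, two demand curves must span the family over the prices charged. The partial inclusion condition of the earlier result is not necessary, and we identify its replacement. We also characterize monotonicity for $k$ products with linear prices, finitely many types, and smooth demand satisfying uniqueness and rank conditions. Under a further nondegeneracy condition, a monotone family locally spans at most $2k$ dimensions, and this bound is sharp. Without that condition there is no finite bound once $k\ge2$.

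## 1 Introduction

A regulator who decides whether a firm may price on consumer data rarely knows what the firm has already learned or what it will learn next. The decision is easy if every additional piece of information helps, or if every piece hurts. It is therefore useful to know which demand conditions have this property.

Farboodi, Haghpanah, and Shourideh (2025), henceforth FHS, pose this question in a model where data reveal a consumer's type and each type has its own demand curve. Their main theorem has three conditions. Each type's monopoly price lies in every other type's range of values ("partial inclusion"). Two demand curves span the family. A certain expression in those two curves is monotone.

The theorem assumes that there is one product, that demand is smooth and strictly decreasing on an interval, and that revenue is strictly concave there. This rules out discrete values, gaps in the support, and bimodal revenue. It also rules out every untruncated distribution with unbounded support. The assumptions matter to the proof, which replaces the seller's problem with a first-order condition. We ask what remains true without them.

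**First result.** For one product, we characterize welfare-monotonicity with no restriction on the shape of demand. We require finite positive means, a compact set of types on which demand varies continuously, and a convention on ties. Theorem 1 determines exactly when welfare is monotone under some optimal pricing rule.

If the types share a monopoly price, the seller can ignore her data. Otherwise the spanning condition survives in full generality. The regularity that the analysis needs is a consequence of monotonicity: prices cannot jump, and values have no atoms in the interior of the range of prices charged. Partial inclusion does not survive. It is replaced by a dominance condition and an endpoint condition, and the latter differs between good and bad information. In particular, any demand curve whose revenue rises strictly up to its maximum belongs to a pair, with distinct monopoly prices, for which information is monotonically good for consumers.

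**Second result.** We then let the seller set linear prices for $k$ products. Here we assume finitely many types, smooth demand, unique and nondegenerate optimal prices, and a rank condition. Theorem 2 shows that monotonicity amounts to all types solving a common linear differential equation, together with a bound on the eigenvalues of its coefficient matrix. Where that matrix is nondegenerate in a sense we specify, the family spans at most $2k$ dimensions, and the bound is attained. For $k\ge2$, however, there are also monotone families of arbitrarily large dimension. So monotonicity by itself limits the dimension of heterogeneity only when there is a single product.

Section 2 sets up the model. Section 3 presents the first result and Section 4 the second. Section 5 concludes, and the Appendix contains the proofs.

### 1.1 Related Literature

The closest work is FHS. The model, the monotonicity properties, the spanning condition, and the smooth form of the two-type test are theirs. They build on the classical comparison of uniform and fully discriminatory prices (Pigou, 1920; Varian, 1985; Aguirre, Cowan, and Vickers, 2010) and on the study of all segmentations by Bergemann, Brooks, and Morris (2015). Our first result contains the single-product demand families of FHS and the step functions of Bergemann, Brooks, and Morris in one statement. Bonatti, Huang, and Villas-Boas (2026) tie the value of privacy to the curvature of payoffs in beliefs. Thereze and Vaidya (2026) avoid shape restrictions for a different purpose, bounding welfare changes from observed prices and quantities. Haghpanah and Siegel (2023) and Bergemann, Heumann, and Wang (2024) study segmentation when the seller screens with menus, whereas our multiproduct seller posts linear prices.

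The link between information and convexity comes from Blackwell (1953) and Kamenica and Gentzkow (2011). For smooth problems with a scalar action, Kolotilin, Corrao, and Wolitzky (2023) show that optimally pooling three states forces a linear relation among marginal payoffs. Our Lemma 4 draws a conclusion of this kind without their first-order approach, and our equation (2) is a vector analogue of their multiplier equation. Malamud and Schrimpf (2021) study optimal persuasion with vector actions. The commutator calculation behind the bound $2k$ is a classical device from the theory of conjugate nets in differential geometry.

## 2 Model

A monopolist has a constant marginal cost, normalized to zero. Consumer types lie in a compact metric space $\Theta$ and have a full-support prior $\mu_0$. The mass of type $\theta$ consumers who value the product at $p$ or more is $D(p,\theta)$.

**Assumption 1.** Each $D(\cdot,\theta):(0,\infty)\to\mathbb R_+$ is nonincreasing and left-continuous, with $0<\int_0^\infty D(p,\theta)\,dp<\infty$. The map $\theta\mapsto D(\cdot,\theta)$ is continuous into $L^1(0,\infty)$.

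The first sentence admits every distribution of nonnegative values with a finite positive mean. The second is automatic when $\Theta$ is finite.

For a weight $\alpha\in(0,1]$, let
$$R(p,\theta)=pD(p,\theta),\qquad CS(p,\theta)=\int_p^\infty D(r,\theta)\,dr,\qquad V^\alpha=\alpha\, CS+(1-\alpha)R.$$
When a measure replaces $\theta$ in one of these functions, we integrate over $\theta$. A *market* is a distribution $\mu\in\Delta\Theta$, and its profit is $\Pi(\mu)=\max_pR(p,\mu)$.

A *pricing rule* is a Borel selection $p(\mu)$ of optimal prices that obeys one convention: it uses at most one price from any interval on which all the functions $R(\cdot,\theta)$ are constant. Such prices are interchangeable for the seller in every market, and the convention stops her from shifting consumer surplus by switching among them. The lowest and the highest optimal price are both pricing rules. Under the assumptions of FHS, every Borel selection is one.

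Welfare in market $\mu$ is $W^\alpha(\mu)=V^\alpha(p(\mu),\mu)$. A *segmentation* is a distribution $\sigma$ over markets with mean $\mu_0$, and its welfare is $\mathbb E_\sigma[W^\alpha]$. We say $\sigma$ *refines* $\sigma'$ if there are random markets $\mu\sim\sigma$ and $\mu'\sim\sigma'$ with $\mathbb E[\mu\mid\mu']=\mu'$.

## 3 Characterization and Implications for General Demand

**Definition 1 (FHS).** Information is *monotonically bad*, or $\alpha$-IMB holds, if every refinement of every segmentation weakly lowers welfare. It is *monotonically good*, or $\alpha$-IMG holds, if every such refinement weakly raises welfare.

Subscripts $L$ and $H$ denote evaluation at types $\theta_L$ and $\theta_H$.

**Theorem 1 (General demand).** *Let Assumption 1 hold. If some price is optimal for every type, both properties hold under the rule that always charges it. Otherwise, $\alpha$-IMB ($\alpha$-IMG) holds under some pricing rule if and only if there are types $\theta_L,\theta_H$ and an interval $J=[p_L,p_H]$, $0<p_L<p_H<\infty$, satisfying the following conditions.*

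**(A)** *Dominance. For each $p\notin J$ there is $\hat p\in J$ with $R(\hat p,\theta)\ge R(p,\theta)$ for all $\theta$.*

**(B)** *Spanning. There are $f_1,f_2:\Theta\to\mathbb R_+$ with $D(p,\theta)=f_1(\theta)D_L(p)+f_2(\theta)D_H(p)$ for all $\theta$ and all $p\in J$.*

**(C1)** *$R_L$ and $R_H$ are continuous on $J$ and locally Lipschitz on $(p_L,p_H)$, and $R_H$ is strictly increasing on $J$. Moreover, $R_L'+sR_H'=0$ almost everywhere on $J$, for a locally Lipschitz function $s:(p_L,p_H)\to(0,\infty)$ that has a positive right derivative $s'$ at every point.*

**(C2)** *For $\alpha$-IMB, $s(p)\to\infty$ as $p\uparrow p_H$. For $\alpha$-IMG, $s(p)\to0$ as $p\downarrow p_L$.*

**(C3)** *The function*
$$\Phi^\alpha(p)=V^\alpha(p,\theta_H)-\alpha\,\frac{D_L(p)+s(p)D_H(p)}{s'(p)}\tag{1}$$
*is nonincreasing (nondecreasing) on $(p_L,p_H)$.*

*Under these conditions every market has exactly one optimal price in $J$. The property then holds under the rule that selects this price, for every full-support prior.*

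Conditions (A) and (B) reduce the family to two curves, and (C1)–(C3) test that pair. Outside $J$, only (A) restricts demand. The function $s$ is determined by the primitives as the ratio $-R_L'/R_H'$ of marginal revenues. This ratio must be well behaved, although the marginal revenues themselves may be discontinuous. When optimal prices are unique there is only one pricing rule, and the qualifier "some" can be dropped.

### 3.1 Two Demand Curves

Take a unit mass of type $\theta_L$ and add a mass $t$ of type $\theta_H$. The seller charges $p\in(p_L,p_H)$ exactly when $t=s(p)$. One more unit of high types contributes its own surplus $V^\alpha(p,\theta_H)$. It also raises the price at the rate $1/s'(p)$, which costs everyone who buys. Thus $\Phi^\alpha$ is the slope of welfare in $t$, and (C3) says that welfare is concave or convex while the price is moving.

Condition (C2) concerns the values of $t$ at which the price does not move. When the price starts to rise after resting at $p_L$, the slope of welfare falls. When the price comes to rest at $p_H$, the slope rises. A rest at the bottom is therefore compatible only with bad information, and a rest at the top only with good information.

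For consumer surplus the test has a simple form. Let $\pi=R_L+sR_H$ be profit, and let $g=\pi^2/(ps')$. Then $\Phi^1=CS(p,\theta_H)-g/\pi$ and $\pi'=R_Hs'$ almost everywhere, so $d\Phi^1=-dg/\pi$. Hence, for $\alpha=1$, (C3) says that
$$\text{profit}^2\times\frac{d\log(\text{price})}{dt}$$
rises with $t$ for bad information and falls with $t$ for good information.

### 3.2 Reduction to Two Curves

The proof of necessity has three steps.

**Step 1: Prices cannot jump.** Monotonicity makes welfare concave or convex in the market. Profit is always convex. So consumer surplus is locally Lipschitz along lines of full-support markets, and this forces the price to be locally Lipschitz too.

**Step 2: Prices cannot stall.** Curvature of welfare gives a Gronwall inequality for the speed at which the price responds to the market's composition. That speed cannot vanish at an intermediate price.

**Step 3: Spanning.** Welfare is linear across markets that share a price. A concave or convex function has the same directional derivatives throughout an open segment on which it is linear. So adding high types has the same marginal value in all these markets. Integrating this identity across prices expresses any third demand curve as a combination of two given ones.

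### 3.3 Discussion and Connections

**Smooth concave revenue.** Under the assumptions of FHS, $J$ runs from the lowest to the highest monopoly price, and (A) is automatic. Suppose that partial inclusion holds and that revenue has a continuous negative second derivative on $J$. Then $s$ rises from $0$ to $\infty$, and (C1) and (C2) hold. The expression in their Theorem 1 equals $(1+s)\Phi^\alpha-V^\alpha_L-sV^\alpha_H$, whose differential is $(1+s)\,d\Phi^\alpha$. So (C3) is their test.

**Partial inclusion.** The next example shows that partial inclusion is not necessary.

**Example 1.** Let the values of $\theta_L$ be uniform on $[0,1]$ and those of $\theta_H$ uniform on $[1,2]$. Then (A), (B), and (C1) hold with $J=[\frac12,1]$ and $s(p)=2p-1$, and
$$\Phi^\alpha(p)=\tfrac32\alpha+\left(1-\tfrac52\alpha\right)p.$$
So $\alpha$-IMG holds exactly when $\alpha\le\frac25$. Since $s$ is bounded, $\alpha$-IMB never holds.

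This pair satisfies Assumption 1 of FHS and violates partial inclusion, so their theorem needs an amendment in this boundary case. Their argument against good information uses markets in which the price rises above the lowest value of $\theta_H$. There are no such markets when that value is itself the monopoly price of $\theta_H$.

Monotonically good information is compatible with much less regular curves, even when only consumers count.

**Corollary 1.** *Let $D_H$ satisfy Assumption 1, with revenue that is strictly increasing on $(0,p_H]$ and maximal at $p_H$. For every $p_L\in(0,p_H)$ there is a demand curve $D_L$ with monopoly price $p_L$ such that the pair satisfies $\alpha$-IMG for all $\alpha\in(0,1]$, under the rule that prices in $[p_L,p_H]$.*

Here $D_H$ may be a step function, or its revenue may be convex on $J$, or it may have a dense set of kinks.

**Discrete values.** FHS treat step functions by taking limits. Theorem 1 applies to them directly, and to all discrete distributions.

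**Corollary 2.** *Let Assumption 1 hold, and suppose every type has a discrete distribution of values. Then $\alpha$-IMB or $\alpha$-IMG holds under some pricing rule if and only if the types share a monopoly price.*

## 4 Beyond One Product

Now let $\Theta$ be finite, and let the seller post a price vector $p\in\mathbb R^k_+$. Type $\theta$ has a convex, nonincreasing, differentiable surplus function $CS(\cdot,\theta)$. Its demand system is $D=-\nabla CS$ and its revenue is $R=p\cdot D$. All other definitions are unchanged.

**Assumption 2.**

1. Every market has a unique optimal price vector $p(\mu)$, and it is continuous in $\mu$.
2. If $\mu$ has full support, then $p(\mu)$ has positive entries, every $CS(\cdot,\theta)$ is $C^\infty$ near $p(\mu)$, and $\nabla^2R(p(\mu),\mu)$ is negative definite.
3. For a dense set of full-support markets $\mu$, the vectors $\nabla R(p(\mu),\theta)$, $\theta\in\Theta$, span $\mathbb R^k$.

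Part 3 says that data can move prices in every direction. Let $\mathcal P$ be the set of prices charged in the full-support markets where these vectors span $\mathbb R^k$. The proof shows that $\mathcal P$ is open.

**Theorem 2 (Several products).** *Let Assumption 2 hold.*

**(i)** *$\alpha$-IMB ($\alpha$-IMG) holds if and only if there are smooth maps $z:\mathcal P\to\mathbb R^k$ and $B:\mathcal P\to\mathbb R^{k\times k}$ such that*
$$\nabla\big[CS(p,\theta)-z(p)\cdot\nabla R(p,\theta)\big]=B(p)\nabla R(p,\theta)\quad\text{for all }p\in\mathcal P,\ \theta\in\Theta,\tag{2}$$
*and every eigenvalue $\beta$ of every $B(p)$ satisfies $\alpha\beta+1-\alpha\le0$ ($\ge0$). If (2) has a solution, it is unique and these eigenvalues are real.*

**(ii)** *Suppose either property holds, and let $U\subset\mathcal P$ be open and connected. Suppose that at each $p\in U$ the matrix $B(p)$ has $k$ distinct eigenvalues and none of its eigenvectors is orthogonal to $p$ or to $z(p)$. Then the demand systems, restricted to $U$, span a space of dimension at most $2k$. For every $k$, some family attains this bound.*

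**(iii)** *For every $k\ge2$ and every $m$, there is a family satisfying Assumption 2 whose demand systems span at least $m$ dimensions on every nonempty open subset of $\mathcal P$, and for which $\alpha$-IMB holds when $\alpha\ge\frac25$ and $\alpha$-IMG holds when $\alpha\le\frac25$.*

The only candidate for $z$ is $z(p)=-[\nabla^2R(p,\mu)]^{-1}D(p,\mu)$, where $\mu$ is any full-support market with price $p$. Equation (2) then determines $B$, so statement (i) can be checked from the primitives.

The eigenvalues of $B$ are the rates at which information changes consumer surplus per dollar of added profit. If they all lie in $[\underline\beta,\overline\beta]$, then every refinement changes consumer surplus by between $\underline\beta$ and $\overline\beta$ times the gain in profit. When $k=1$, the nondegeneracy condition in (ii) always holds and the bound is two.

**Example 2.** Suppose Assumption 2 holds and demand is linear near $\mathcal P$, with type-specific intercepts and type-specific symmetric slope matrices. Then (2) holds with $z=p/2$ and $B=-\frac32I$. Each dollar that data add to profit costs consumers a dollar and a half. Pigou's conclusion that discrimination lowers total surplus under linear demand thus applies to every refinement, whatever the cross-price effects.

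## 5 Conclusions

With one product, the two-curve structure found by FHS does not depend on smooth demand or concave revenue. Unless the types share a monopoly price, monotonicity itself imposes that structure, along with the regularity needed to test it. With several products and smooth demand, the structure is replaced by a differential equation. Its solutions span at most $2k$ dimensions in the nondegenerate case and can span arbitrarily many otherwise. We have not classified the degenerate solutions, and we have not treated nonsmooth demand for several products.

## References

Aguirre, I., S. Cowan, and J. Vickers (2010). "Monopoly Price Discrimination and Demand Curvature." *American Economic Review* 100, 1601–1615.

Bergemann, D., B. Brooks, and S. Morris (2015). "The Limits of Price Discrimination." *American Economic Review* 105, 921–957.

Bergemann, D., T. Heumann, and M. C. Wang (2024). "Screening and Segmenting: A Consumer Surplus Perspective." arXiv:2401.12366.

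Blackwell, D. (1953). "Equivalent Comparisons of Experiments." *Annals of Mathematical Statistics* 24, 265–272.

Bonatti, A., Y. Huang, and J. M. Villas-Boas (2026). "A Theory of the Effects of Privacy." *Management Science* 72, 3925–3947.

Farboodi, M., N. Haghpanah, and A. Shourideh (2025). "Good Data and Bad Data: The Welfare Effects of Price Discrimination." arXiv:2502.03641.

Haghpanah, N., and R. Siegel (2023). "Pareto-Improving Segmentation of Multiproduct Markets." *Journal of Political Economy* 131, 1546–1575.

Kamenica, E., and M. Gentzkow (2011). "Bayesian Persuasion." *American Economic Review* 101, 2590–2615.

Kolotilin, A., R. Corrao, and A. Wolitzky (2023). "Persuasion and Matching: Optimal Productive Transport." arXiv:2311.02889.

Malamud, S., and A. Schrimpf (2021). "Persuasion by Dimension Reduction." arXiv:2110.08884.

Pigou, A. C. (1920). *The Economics of Welfare.* Macmillan.

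Thereze, J., and U. Vaidya (2026). "Price Discrimination and Revealed Consumer Welfare." arXiv:2610.10172.

Varian, H. R. (1985). "Price Discrimination and Social Welfare." *American Economic Review* 75, 870–875.

# Appendix

## A Proofs

We drop the superscript $\alpha$. We extend the pricing rule to nonzero finite measures by $p(c\mu)=p(\mu)$ for $c>0$, so that $\Pi$ and $W$ are homogeneous of degree one. Primes on $P$, $s$, and $w$ denote right derivatives.

### A.1 Preliminaries

The map $\mu\mapsto D(\cdot,\mu)$ is continuous from $\Delta\Theta$, with the weak topology, into $L^1$, because it integrates a continuous $L^1$-valued function over a compact space. Monotonicity and left-continuity give
$$R(p,\mu)=\inf_{0<c<1}\frac1{1-c}\int_{cp}^pD(r,\mu)\,dr,\qquad \Pi(\mu)=\sup_{0<a<b}\frac a{b-a}\int_a^bD(r,\mu)\,dr.$$
So $R$ is jointly upper semicontinuous. Also $\Pi$ is lower semicontinuous and positive, hence bounded away from zero on $\Delta\Theta$. Taking $c=\frac12$ and using compactness in $L^1$, we see that $R(p,\mu)\to0$ as $p\to0$ or $p\to\infty$, uniformly over markets. It follows that optimal prices exist and lie in a fixed compact subset of $(0,\infty)$, that $\Pi$ is continuous, and that the optimal-price correspondence has a closed graph.

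Let $Z$ be the space of signed measures with a bounded density with respect to $\mu_0$. Let $M\subset Z$ be the convex cone of those whose density is positive and bounded away from zero. For $\mu\in M$ and $\nu\in Z$, the set $\{t:\mu+t\nu\in M\}$ is an open interval. Since $\mu_0$ has full support, the markets in $M$ are dense in $\Delta\Theta$.

We repeatedly use the following standard fact.

**Fact.** *If a concave or convex function on an open convex subset of $\mathbb R^n$ is affine on an open segment, then its one-sided directional derivatives are the same at all points of the segment.*

Indeed, an affine function that supports it at one point of the segment agrees with it along the whole segment. So the supporting functions are the same at all these points, and they determine the directional derivatives.

**Lemma 1.** *If $\alpha$-IMB ($\alpha$-IMG) holds, then $W$ is concave (convex) on $M$.*

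*Proof.* Let $\mu=t\mu_1+(1-t)\mu_2$ for markets $\mu_1,\mu_2\in M$ and $t\in(0,1)$. For small $\varepsilon>0$, we have $\mu_0=\varepsilon\mu+(1-\varepsilon)\hat\mu$ for some market $\hat\mu$. Refining this segmentation by splitting $\mu$ into $\mu_1$ and $\mu_2$ gives the required inequality. Homogeneity extends it to $M$. ∎

### A.2 Prices along Lines

Lemmas 2–4 assume that $W$ is concave or convex on $M$.

**Lemma 2.** *Let $\mu\in M$, $\nu\in Z$, $\mu_t=\mu+t\nu$, and $P(t)=p(\mu_t)$. On the interval where $\mu_t\in M$:*

*(a) $P$ is locally Lipschitz.*

*(b) $R(P(t),\hat\nu)$ is continuous in $t$ for every $\hat\nu\in Z$, and $\frac d{dt}\Pi(\mu_t)=R(P(t),\nu)$.*

*(c) $P$ is monotone. Moreover, if two measures in $M$ have an optimal price in common, then $p$ is constant on the segment between them.*

*Proof.* (a) The function $C(t)=CS(P(t),\mu_t)$ equals $[W(\mu_t)-(1-\alpha)\Pi(\mu_t)]/\alpha$. It is locally Lipschitz because $W$ is concave or convex and $\Pi$ is convex. If $P(t)\le P(\hat t)$, then
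$$\frac{\Pi(\mu_{\hat t})}{P(\hat t)}\big(P(\hat t)-P(t)\big)\le CS(P(t),\mu_{\hat t})-CS(P(\hat t),\mu_{\hat t})=C(t)-C(\hat t)+(\hat t-t)\,CS(P(t),\nu).$$
On compact intervals, the first factor is bounded away from zero and the right side is $O(|\hat t-t|)$.

(b) Let $t_n\to t$. Then
$$R(P(t_n),\mu_t)=\Pi(\mu_{t_n})-(t_n-t)R(P(t_n),\nu)\to R(P(t),\mu_t).$$
Choose $\varepsilon>0$ with $\mu_t\pm\varepsilon\hat\nu\in M$. The two functions $R(\cdot,\mu_t\pm\varepsilon\hat\nu)$ are upper semicontinuous, and along $P(t_n)$ their sum converges to its value at $P(t)$. So each of them converges to its value at $P(t)$, which proves continuity. Finally, $R(P(t),\nu)$ is a continuous selection of subgradients of the convex function $t\mapsto\Pi(\mu_t)$, so it is the derivative.

(c) Let $p_0$ be optimal for both measures. Then it is optimal at each point $\hat\mu$ of the segment between them. For any $\hat\nu\in Z$, the number $R(p_0,\hat\nu)$ is a subgradient of $t\mapsto\Pi(\hat\mu+t\hat\nu)$ at zero. By (b), it equals $R(p(\hat\mu),\hat\nu)$.

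If $p$ is not constant on the segment, its values there include an open interval $I$, and every $R(\cdot,\hat\nu)$ is constant on $I$. Each $D(\cdot,\theta)$ is an $L^1$-limit of demand curves of markets in $M$. So $R(\cdot,\theta)$ is constant almost everywhere on $I$, and hence everywhere on $I$ by left-continuity. This contradicts the convention on ties.

In particular, the level sets of $p$ in $M$ are convex. A continuous function on an interval whose level sets are intervals is monotone. ∎

**Lemma 3.** *Let $\ell,h\in Z$, with $h\ge0$ and $\mu_t=\ell+th\in M$ for all $t>0$. Suppose $P(t)=p(\mu_t)$ is nondecreasing, with limits $a<b$ at $0$ and $\infty$. Let $w(t)=W(\mu_t)$. Then $P'$ exists at every $t>0$, and*
$$w'(t)=V(P(t),h)-\alpha\,\frac{\Pi(\mu_t)}{P(t)}\,P'(t).\tag{3}$$
*Let $(s_-,s_+)=\{t>0:a<P(t)<b\}$. On compact subsets of this interval, $P'$ is bounded away from zero, so $P$ has a locally Lipschitz inverse $s:(a,b)\to(s_-,s_+)$. If $W$ is concave then $s_+=\infty$, and if $W$ is convex then $s_-=0$.*

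*Proof.* With $C$ as in Lemma 2 and $\delta>0$,
$$C(t+\delta)-C(t)=\delta\, CS(P(t+\delta),h)-\int_{P(t)}^{P(t+\delta)}D(r,\mu_t)\,dr.$$
Each $r$ in the range of integration is $P(\hat t)$ for some $\hat t\in[t,t+\delta]$. By Lemma 2(b), the integrand therefore tends uniformly to $\Pi(\mu_t)/P(t)>0$ as $\delta\downarrow0$. Since $w$ and $\Pi(\mu_t)$ have right derivatives, so does $P$, and (3) follows.

Write (3) as $w'=v-q$, where $v(t)=V(P(t),h)$. The function $q\ge0$ is $P'$ times a positive continuous function, and it is locally bounded. For $t<\hat t$, convexity of $\Pi$ and monotonicity of demand give
$$0\le R(P(\hat t),h)-R(P(t),h)\le\big(P(\hat t)-P(t)\big)D(a,h).$$
Also, $CS(\cdot,h)$ is Lipschitz on $[a,b]$. So on each compact subinterval of $(0,\infty)$ there is a constant $K$ with $|v(\hat t)-v(t)|\le K\int_t^{\hat t}q$.

Suppose $w$ is concave. Then $q(t)\le q(\hat t)+K\int_t^{\hat t}q$, and Gronwall's inequality gives $q(t)\le q(\hat t)e^{K(\hat t-t)}$. Every $t_1\in(s_-,s_+)$ is preceded by some $t_0$ with $q(t_0)>0$, because $P(t_1)>a$. Hence $P'$ is bounded away from zero on compact subsets of $[t_0,\infty)$. In particular $P$ never reaches $b$, so $s_+=\infty$.

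Suppose $w$ is convex. The same argument gives $q(\hat t)\le q(t)e^{K(\hat t-t)}$. Every $t_1\in(s_-,s_+)$ is followed by some $t_0$ with $q(t_0)>0$. Hence $P'$ is bounded away from zero on compact subsets of $(0,t_0]$, and $s_-=0$. ∎

By Lemma 2(a), $p(M)$ is an interval. Let $J=[p_L,p_H]$ be its closure.

**Lemma 4.** *Suppose $p_L<p_H$. The restrictions of the functions $R(\cdot,\nu)$, $\nu\in Z$, to $(p_L,p_H)$ are continuous and form a space $X$ of dimension at most two.*

*Proof.* Fix $[c,d]\subset(p_L,p_H)$ and $\ell,h\in M$ with $p(\ell)<c$ and $p(h)>d$. Let $\nu\in Z$ and $\ell_\eta=\ell+\eta\nu$. Choose $\varepsilon>0$ so that $\ell_\eta\in M$ and $p(\ell_\eta)<c$ whenever $|\eta|<2\varepsilon$.

By Lemma 2, $p(\ell_\eta+th)$ rises monotonically from $p(\ell_\eta)$ to $p(h)$ as $t$ goes from $0$ to $\infty$. So Lemma 3 applies. For each $p\in[c,d]$ there is a unique $s_\eta(p)>0$ at which the measure $\ell_\eta+s_\eta(p)h$ has price $p$, and $s_\eta$ is Lipschitz on $[c,d]$. Continuity of $R(\cdot,\nu)$ on $[c,d]$ now follows from Lemma 2(b). Let
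$$\pi_\eta(p)=\Pi(\ell_\eta+s_\eta(p)h)=R(p,\ell_\eta)+s_\eta(p)R(p,h).$$

Fix $p\in[c,d]$. The set of pairs $(\eta,t)\in(-2\varepsilon,2\varepsilon)\times(0,\infty)$ for which $\ell_\eta+th$ has price $p$ is convex, by Lemma 2(c). It is also the graph of $\eta\mapsto s_\eta(p)$, so it is an open segment. On this segment $W(\ell_\eta+th)=V(p,\ell_\eta+th)$ is affine. By the Fact, the right derivative of $W(\ell_\eta+th)$ in $t$ is constant along the segment. By (3), this derivative is
$$V(p,h)-\alpha\,\frac{\pi_\eta(p)}{p\,s_\eta'(p)}.$$
Hence $s_\eta'/\pi_\eta$ is a function $\psi(p)$ that does not depend on $\eta$.

Lemma 2(b) gives $\pi_\eta'=R(p,h)s_\eta'$ almost everywhere. So the Lipschitz function $\log\pi_\eta$ has derivative $\psi(p)R(p,h)$, whatever $\eta$ is. Therefore $\pi_\varepsilon=c_1\pi_0$ for a constant $c_1$. Then $s_\varepsilon'=c_1s_0'$, so $s_\varepsilon=c_1s_0+c_2$ for a constant $c_2$. On $[c,d]$ we obtain
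$$R(p,\ell)+\varepsilon R(p,\nu)=\pi_\varepsilon(p)-s_\varepsilon(p)R(p,h)=c_1R(p,\ell)-c_2R(p,h).$$
So on $[c,d]$, every $R(\cdot,\nu)$ is spanned by $R(\cdot,\ell)$ and $R(\cdot,h)$. Three functions that are linearly independent on $(p_L,p_H)$ would be independent on some such $[c,d]$. ∎

### A.3 Proof of Theorem 1

A price that is optimal for every type is optimal in every market, and always charging it makes $W$ linear. So assume there is no such price.

#### A.3.1 Necessity

Suppose $\alpha$-IMB ($\alpha$-IMG) holds under some pricing rule. By Lemma 1, $W$ is concave (convex) on $M$. Define $J$ as above. If $p_L=p_H$, density and the closed graph would make this price optimal in every market. So $p_L<p_H$.

**The basis types.** Elements of $X$ have finite limits at the ends of $J$, because demand is monotone. We identify them with their continuous extensions to $J$. The space $X$ is closed in $L^1(J)$. By density and left-continuity, for every finite measure $\mu\ge0$ there is $\bar R(\cdot,\mu)\in X$ that equals $R(\cdot,\mu)$ on $(p_L,p_H]$. At $p_L$ we have $\bar R\le R$. Since $X$ is finite-dimensional, $\bar R(\cdot,\mu)$ is continuous in the market $\mu$ in the uniform norm.

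For $\mu\in M$ we claim that $\bar R(p(\mu),\mu)=\Pi(\mu)$. This is clear if $p(\mu)>p_L$. If $p(\mu)=p_L$, join $\mu$ to a measure in $M$ with a higher price. Lemma 2(b), applied at the last point of the segment with price $p_L$, gives $\bar R(p_L,\mu)=R(p_L,\mu)$. By density and continuity,
$$\Pi(\mu)=\max_{p\in J}\bar R(p,\mu)\quad\text{for every market }\mu.\tag{4}$$

In particular, each $\bar R(\cdot,\theta)$ is nonnegative and nonzero. Scale these functions to have integral one over $J$. They then form a compact subset of a line in $X$. This set is not a single point. If it were, every price in $(p_L,p_H)$ would maximize one and the same function, so all revenues would be constant there, contrary to the convention on ties.

Let $\theta_L,\theta_H$ be types at the two extreme points of the set, and put $x=\bar R(\cdot,\theta_L)$ and $y=\bar R(\cdot,\theta_H)$. Then
$$\bar R(\cdot,\theta)=f_1(\theta)x+f_2(\theta)y$$
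with $f_1,f_2$ continuous and nonnegative. Let $f(\mu)=\int(f_1,f_2)\,d\mu$. The convex cone $f(M)$ lies in the open quadrant by full support, and its closure contains $(1,0)$ and $(0,1)$. So $f(M)$ is the open quadrant.

**The shape of revenue.** Let $\mu,\hat\mu\in M$ with $f(\mu)=f(\hat\mu)$. By (4) and the claim before it, $p(\mu)$ is also optimal for $\hat\mu$. Lemma 2(c) then gives $p(\mu)=p(\hat\mu)$. So on $M$ the price is a function $P(t)$ of the ratio $t=f_2(\mu)/f_1(\mu)$, and $P(t)$ maximizes $x+ty$ on $J$. Every compact range of $t$ is traced by a segment in $M$, so $P$ is continuous and monotone. After swapping labels if necessary, it is nondecreasing, with limits $p_L$ and $p_H$.

Take $p<\hat p$ in $(p_L,p_H)$, and write $p=P(t)$ and $\hat p=P(\hat t)$ with $t<\hat t$. Optimality gives
$$t\,[y(\hat p)-y(p)]\le x(p)-x(\hat p)\le\hat t\,[y(\hat p)-y(p)].\tag{5}$$
So $y$ is nondecreasing, $x$ is nonincreasing, and each is constant on an interval only if the other is. The convention on ties excludes such intervals. Hence both are strictly monotone on $J$.

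The maximizer of $x+ty$ on $J$ is unique. For if $p<\hat p$ were both maximizers, the comparison in (5) would give $P\le p$ to the left of $t$ and $P\ge\hat p$ to the right, contradicting continuity. By strict monotonicity, $x$ and $y$ also have unique maximizers.

**Condition (B).** It remains to show that $\bar R(p_L,\theta)=R(p_L,\theta)$. Let $p_\varepsilon$ maximize $x+\varepsilon\bar R(\cdot,\theta)$ on $J$. Then $p_\varepsilon\to p_L$ as $\varepsilon\downarrow0$. By (4),
$$x(p_L)+\varepsilon R(p_L,\theta)\le\Pi(\delta_{\theta_L}+\varepsilon\delta_\theta)=x(p_\varepsilon)+\varepsilon\bar R(p_\varepsilon,\theta)\le x(p_L)+\varepsilon\bar R(p_\varepsilon,\theta).$$
Hence $R(p_L,\theta)\le\bar R(p_L,\theta)$, and equality follows. Thus $\bar R=R$ on $J$, which gives (B), $x=R_L$, and $y=R_H$.

**Condition (A).** The continuous function $x\circ y^{-1}$ has a supporting line from above at every interior point of its domain, so it is concave. Fix $p\notin J$ and a finite set $\Theta'\subset\Theta$. The function $R(y^{-1}(u),\mu)-R(p,\mu)$ is continuous, concave in $u$, and linear in $\mu\in\Delta\Theta'$. By (4), its maximum over $u$ is nonnegative for each $\mu$. By the minimax theorem, a single $u$ makes it nonnegative for all $\theta\in\Theta'$. So the compact sets $\{\hat p\in J:R(\hat p,\theta)\ge R(p,\theta)\}$, $\theta\in\Theta$, have the finite intersection property. This gives (A).

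**Conditions (C1)–(C3).** Consider the two-type family $\{\theta_L,\theta_H\}$, with the rule that selects the unique optimal price in $J$. This rule obeys the convention on ties because $R_H$ is strictly increasing on $J$. Let $W_2$ be the resulting welfare function on $\mathbb R^2_+$. By (B), whenever $p(\mu)$ is the optimal price in $J$,
$$W(\mu)=W_2(f(\mu))+\alpha\big[CS(p_H,\mu)-f_1(\mu)CS(p_H,\theta_L)-f_2(\mu)CS(p_H,\theta_H)\big].\tag{6}$$
This applies to all $\mu\in M$, and the bracket is linear in $\mu$. So $W_2$ is concave (convex) on the open quadrant, which is the cone $M$ of the two-type family.

Apply Lemma 3 to that family with $\ell=\delta_{\theta_L}$ and $h=\delta_{\theta_H}$. It gives a locally Lipschitz inverse $s$ of $P$ on $(p_L,p_H)$, with positive right derivative $s'=1/(P'\circ s)$. It also gives (C2). By (3), $\Phi(p)=w'(s(p))$, which gives (C3).

Finally, $R_H$ is Lipschitz on $J$, since $0\le R_H(\hat p)-R_H(p)\le(\hat p-p)D_H(p_L)$ for $p<\hat p$. So $R_L=\Pi(\delta_{\theta_L}+s\delta_{\theta_H})-sR_H$ is locally Lipschitz on $(p_L,p_H)$. Wherever both are differentiable, optimality of $p$ at $t=s(p)$ gives $R_L'+sR_H'=0$. This completes (C1).

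#### A.3.2 Sufficiency

Assume (A), (B), and (C1)–(C3). The function $s$ is strictly increasing. Let $(s_-,s_+)$ be its range. Almost everywhere,
$$(R_L+tR_H)'=(t-s)R_H'.$$
Since $R_H$ is strictly increasing, $R_L+tR_H$ has a unique maximizer $P(t)$ on $J$ for each $t\ge0$. It equals $p_L$ for $t\le s_-$, $s^{-1}(t)$ on $(s_-,s_+)$, and $p_H$ for $t\ge s_+$.

By (A), every market has an optimal price in $J$, and by (B) it has exactly one. The rule that selects it obeys the convention on ties, and (6) holds for all markets. The weights $f_1,f_2$ are continuous because $D_L$ and $D_H$ are linearly independent on $J$.

Let $w(t)=W_2(1,t)$, which is continuous on $[0,\infty)$. On $(s_-,s_+)$, the envelope theorem and $P'=1/(s'\circ P)$ give $w'(t)=\Phi(P(t))$ at every point. By (C3), $w$ is concave (convex) on this interval. Note that $\Phi(p)\le V(p,\theta_H)$ for all $p$.

For $\alpha$-IMB, (C2) gives $s_+=\infty$. Since $\Phi$ is nonincreasing, it is at most $V(p_L,\theta_H)$, which is the slope of $w$ on $[0,s_-]$. So $w$ is concave on $[0,\infty)$.

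For $\alpha$-IMG, (C2) gives $s_-=0$. Since $\Phi$ is nondecreasing, it is at most $V(p_H,\theta_H)$, which is the slope of $w$ beyond $s_+$. So $w$ is convex on $[0,\infty)$.

Therefore $W_2(a,b)=a\,w(b/a)$ is concave (convex) for $a>0$, and by continuity on all of $\mathbb R^2_+$. By (6) and the conditional Jensen inequality applied to $f(\mu)$, the property holds for every prior. ∎

### A.4 Proofs of the Corollaries

*Corollary 1.* As in A.3.1, $R_H$ is Lipschitz on $J=[p_L,p_H]$. Let $c=R_H(p_H)\log(p_H/p_L)$, and on $J$ define
$$\pi(p)=\frac1{c+CS(p,\theta_H)},\qquad s(p)=\int_{p_L}^p\frac{\pi(r)^2}r\,dr,\qquad R_L=\pi-sR_H.$$
Then $\pi'=\pi^2D_H=R_Hs'$. So $R_L'=-sR_H'$ almost everywhere, and $R_L$ is strictly decreasing. Since $\pi$ is increasing and at most $1/c$, we have $sR_H\le c\pi^2\le\pi$. Hence $R_L\ge0$.

Let $D_L=R_L/p$ on $J$, and let it be constant below $p_L$ and zero above $p_H$. Prices below $J$ are dominated by $p_L$, and prices above $J$ by $p_H$. So (A), (B), (C1), and the condition $s(p_L)=0$ all hold. Finally, $\Phi=(1-\alpha)R_H-\alpha c$ is nondecreasing. ∎

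*Corollary 2.* A shared monopoly price is sufficient by Theorem 1. Without one, (C1) makes $D_L=R_L/p$ locally Lipschitz and strictly decreasing on $(p_L,p_H)$. This is impossible for a discrete distribution. ∎

### A.5 Proof of Theorem 2

#### A.5.1 Statement (i)

Now $M$ is the open orthant of $\mathbb R^\Theta$, and Lemma 1 applies unchanged. Let $G(p)$ be the matrix with columns $\nabla R(p,\theta)$, and let $N(\mu)=-[\nabla^2R(p(\mu),\mu)]^{-1}$, which is positive definite.

The first-order condition is $G(p)\mu=0$. By continuity and the implicit function theorem, $p(\mu)$ is smooth on $M$ with Jacobian $NG$. It is therefore a submersion on the open dense set $M^*$ where $G$ has rank $k$, and $\mathcal P=p(M^*)$ is open.

For $p\in\mathcal P$, the set $F_p=\{\mu\in M:p(\mu)=p\}$ is convex by uniqueness of optimal prices. By the local uniqueness in the implicit function theorem, it is relatively open in $\ker G(p)$.

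Let $C(\mu)=CS(p(\mu),\mu)$ and $\zeta(\mu)=N(\mu)D(p(\mu),\mu)$. At $p=p(\mu)$,
$$\frac{\partial\Pi}{\partial\mu_\theta}=R(p,\theta),\qquad\frac{\partial C}{\partial\mu_\theta}=CS(p,\theta)-\zeta(\mu)\cdot\nabla R(p,\theta).\tag{7}$$

Suppose $W$ is concave or convex. It is linear on $F_p$, so by the Fact its gradient is constant on $F_p$. By (7), $\alpha>0$, and the rank of $G$, so is $\zeta$. Thus $\zeta(\mu)=z(p(\mu))$ on $M^*$, and $z$ is smooth because a submersion has smooth local sections.

Let $K(p)$ be the matrix with columns $\nabla CS(p,\theta)-\nabla^2R(p,\theta)z(p)$. By the definition of $\zeta$, we have $K(p)\mu=0$ on $F_p$, and hence on $\ker G(p)$. So $K=AG$ with $A=KG^T(GG^T)^{-1}$. This is (2) with $B=A-(\partial z)^T$, where $\partial z$ is the Jacobian of $z$.

Conversely, suppose (2) holds. Weighting it by $\mu\in F_p$ and summing over types gives $z(p)=\zeta(\mu)$. So $z$ is unique, and by the rank of $G$ so is $B$. Differentiating (7) gives, on $M^*$,
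$$\nabla^2\Pi=G^TNG,\qquad\nabla^2C=G^TB^TNG.$$
Since $G$ is onto, $B^TN$ is symmetric. So $S=N^{-1/2}B^TN^{1/2}$ is symmetric, and $B$, which has the same eigenvalues as $S$, has real eigenvalues. Moreover,
$$\nabla^2W=(N^{1/2}G)^T\big[\alpha S+(1-\alpha)I\big](N^{1/2}G).$$
This is negative (positive) semidefinite exactly when the stated eigenvalue condition holds. Semidefiniteness on $M^*$ extends to $M$ by density, and concavity (convexity) extends to $\Delta\Theta$ by continuity. Lemma 1 and Jensen's inequality complete the proof of (i).

The same formulas show that $C-\underline\beta\,\Pi$ and $\overline\beta\,\Pi-C$ are convex when all eigenvalues lie in $[\underline\beta,\overline\beta]$, as claimed in Section 4.

#### A.5.2 The bound in statement (ii)

For $\nu\in\mathbb R^\Theta$, let $r=R(\cdot,\nu)$ and $u=CS(\cdot,\nu)-z\cdot\nabla r$. Near any point of $U$, choose a smooth basis of vector fields $X_1,\dots,X_k$ with $B^TX_i=\beta_iX_i$, and regard them as directional derivatives. Then (2) reads
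$$X_iu=\beta_iX_ir.$$

Write $\equiv_n$ for equality up to a term $Lr$, where $L$ is a linear differential operator of order at most $n$ with smooth coefficients that do not depend on $\nu$. Every first derivative of $u$ is $\equiv_10$. The commutator $[X_i,X_j]$ is a vector field, so
$$0\equiv_1[X_i,X_j]u=X_i(\beta_jX_jr)-X_j(\beta_iX_ir)\equiv_1(\beta_j-\beta_i)X_iX_jr.$$
Since the eigenvalues are distinct,
$$X_iX_jr\equiv_10\quad\text{for }i\ne j.\tag{8}$$

Write $p=\sum_ie_iX_i$ and $z=\sum_i\hat z_iX_i$. The basis dual to $(X_i)$ consists of eigenvectors of $B$, so by hypothesis no $e_i$ or $\hat z_i$ vanishes. Since $p\cdot\nabla CS(\cdot,\nu)=-r$, we have $p\cdot\nabla(z\cdot\nabla r)=-r-p\cdot\nabla u\equiv_10$. With (8), this gives
$$\sum_ie_i\hat z_iX_i^2r\equiv_10.\tag{9}$$

Reordering a product of three vector fields changes it by an operator of order at most two. So differentiating (8) shows that $X_aX_bX_cr\equiv_20$ unless $a=b=c$. Applying $X_j$ to (9) then gives $X_j^3r\equiv_20$. Thus every third derivative of $r$ is a linear combination of its derivatives of order at most two.

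Along any smooth path, the derivatives of order at most two (including $r$ itself) therefore solve a homogeneous linear ordinary differential equation. Since $U$ is connected, $r$ vanishes on $U$ if they all vanish at one point. By (8) and (9), their values at a point are linear functions of $2k$ numbers: $r$, the $k$ values $X_ir$, and the $k-1$ values $X_i^2r$ with $i<k$. So the functions $r$ span at most $2k$ dimensions on $U$. By (2), $D(\cdot,\nu)=-B\nabla r-\nabla(z\cdot\nabla r)$ is a linear image of $r$, so the same bound holds for demand.

#### A.5.3 Sharpness and statement (iii)

For integers $d_1,\dots,d_k\ge2$, let
$$CS_0(p)=\sum_i\int_{p_i}^\infty\max\{1-t^{d_i-1},0\}\,dt.$$
On $(0,1)^k$ this function is smooth, with negative partial derivatives and a positive definite Hessian. Its revenue has a unique maximizer $p^*\in(0,1)^k$, and the Hessian of revenue is negative definite on $(0,1)^k$. Let $\chi$ be a smooth function with compact support in $(0,1)^k$ that equals one on a ball $O$ around $p^*$.

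Take the types $CS_0$ and $CS_0+\varepsilon\chi\phi$, where $\phi$ ranges over a finite list of smooth functions on $(0,1)^k$ that includes $p_1,\dots,p_k$. For small $\varepsilon>0$, each type is convex and nonincreasing. Every market's revenue is then uniformly close to that of $CS_0$, and close to it in $C^2$ on $O$. So parts 1 and 2 of Assumption 2 hold, with all optimal prices in $O$. Part 3 holds because the perturbation $\phi=p_i$ shifts $\nabla R$ on $O$ by $-\varepsilon$ times the $i$th unit vector.

We use one calculation. Suppose a term $\phi$ of $CS$ is homogeneous of degree $n$, and $z$ acts on it as $p/d$. The term contributes $-n\phi$ to $R$ and $(1+n^2/d)\phi$ to $CS-z\cdot\nabla R$. For both $n=1$ and $n=d$, the ratio of the second contribution to the first is $-(1+1/d)$.

*Sharpness.* Let $d_i=i+1$, and let the list consist of the functions $p_i$ and $p_i^{d_i}$. On $O$, every type is a constant plus a combination of these functions. So (2) holds with $z_i=p_i/d_i$ and $B=\operatorname{diag}(-1-1/d_i)$. Hence $1$-IMB holds, and so does the nondegeneracy condition in (ii). The demand systems span exactly $2k$ dimensions on every nonempty open subset of $O$.

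*Statement (iii).* Let $d_i=2$ for all $i$, and let the list consist of $p_1,\dots,p_k$ and $\phi_j=p_1^{2+j}p_2^{-j}$ for $j=1,\dots,m$. On $O$, every type is a constant plus terms homogeneous of degrees one and two. So (2) holds with $z=p/2$ and $B=-\frac32I$. The same calculation verifies Example 2. Since $\alpha\beta+1-\alpha=1-\frac52\alpha$, statement (i) gives the threshold $\frac25$. Finally, the gradients $\nabla\phi_j$ are linearly independent on every nonempty open subset of $O$, so the demand systems span at least $m$ dimensions there. ∎
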